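\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[height=8.4in,width=6in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\pp}{\mathscr{P}}
\newcommand{\half}{\tfrac12}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corr}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\begin{document}

\title{Nonconvex inexact proximal splitting:\\ a short proof with the sharp constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Sra's convergence theorem for nonconvex proximal splitting with gradient errors that need not vanish. The proof compares the computed point with a damped exact step and adds three elementary inequalities. The length of the computed step never has to be related to the stationarity residual, which removes the main part of the earlier analysis. The argument covers the full range of stepsizes and yields the best possible constant: the residual is at most $1/c$ times the error level, where $c$ is the margin that separates the stepsizes from $0$ and $2/L$.
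\end{abstract}

\section{Introduction}
Consider the \emph{composite} problem
\begin{equation}
  \label{eq.prob}
  \text{minimize}\quad f(x)+h(x)\qquad\text{over } x\in\Xc .
\end{equation}
Here $\Xc\subset\reals^n$ is compact and convex, and $h:\reals^n\to\reals\cup\set{\infty}$ is convex, lower semicontinuous (lsc), and finite somewhere on $\Xc$. The function $f:\reals^n\to\reals$ is continuously differentiable and need not be convex. We assume $f\in C_L^1(\Xc)$, meaning that $\nabla f$ is Lipschitz on $\Xc$ with constant $L>0$.

\citet{sra} studied forward-backward splitting for~\eqref{eq.prob} with bounded gradient errors, under the name NIPS (nonconvex inexact proximal splitting). Neither the errors nor the stepsizes need tend to zero, and the objective may increase. His main theorem~\citep[Thm.~8]{sra} states that some limit point of the iterates is stationary up to a constant multiple of the error level. If the objective values converge, then every limit point has this property. Our contribution is a simpler proof of this theorem.

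The original proof first bounds the change in the objective in terms of the step length $\norm{x^{k+1}-x^k}$. It then bounds the step length from both sides by the stationarity residual, using nonexpansivity and a monotonicity property derived from Moreau envelopes. These estimates are merged into a quadratic inequality, to which the analysis of \citet[Thm.~2.1]{solodov} is applied.

Later treatments of gradient errors~\citep{ghadimi,nabou,mordukhovich} keep the same two stages, as does the general scheme of~\citet{attouch}: a descent estimate in terms of the computed step, followed by a conversion to a measure of stationarity. Closest to our approach are \citet{reddi} and \citet{lili}, who test the inexact step against the exact step with the same stepsize. Their results are for stepsizes below $1/(2L)$, whereas Sra's theorem allows stepsizes close to $2/L$. Their residual also depends on the stepsize, so reaching Sra's residual takes a further comparison such as~\citep[Thm.~10.9]{beck}.

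Our proof has one stage. From~\citep{reddi} we borrow the idea of testing against an exact step, but we take the \emph{unit} step that defines the residual and \emph{damp} it. Such damped steps are familiar from line-search methods~\citep{fukushima,tseng}; here the damped step appears only in the proof. With this test point the computed step cancels, and a single inequality (Lemma~\ref{lem.key}) remains. For smooth unconstrained problems with stepsizes at most $1/L$, that inequality is well known; see e.g.~\citep{page}. We have not seen its composite form for the whole stepsize range elsewhere. The final passage to the limit is the usual one for perturbed descent methods~\citep{solodov}, and we write it out in full.

\section{The NIPS framework}
Let $g$ equal $h$ on $\Xc$ and $\infty$ elsewhere, and put $\Phi:=f+g$. Then $g$ is lsc and convex, its domain $\dom g$ is a nonempty subset of $\Xc$, and~\eqref{eq.prob} amounts to minimizing $\Phi$ over $\reals^n$.

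\begin{defn}[Proximity operator and residual]
For $\eta>0$, the \emph{proximity operator}~\citep{moreau} and the \emph{proximal residual} are
\begin{equation*}
  \pp_\eta^g(w):=\argmin_{v\in\reals^n}\Bigl(g(v)+\tfrac1{2\eta}\norm{v-w}^2\Bigr),
  \qquad
  \rho(x):=x-\pp_1^g\bigl(x-\nabla f(x)\bigr).
\end{equation*}
\end{defn}
The minimizer exists by compactness, is unique by strict convexity, and lies in $\dom g$. The zeros of $\rho$ are the stationary points of $\Phi$.

Starting from $x^0\in\Xc$, NIPS iterates
\begin{equation}
  \label{eq.main}
  x^{k+1}=\pp_{\eta_k}^g\bigl(x^k-\eta_k\nabla f(x^k)+\eta_ke^k\bigr),\qquad k=0,1,\ldots
\end{equation}
As in~\citep{sra}, the stepsizes $\eta_k>0$ satisfy
\begin{equation}
  \label{eq.step}
  c\le\liminf\nolimits_k\eta_k,\qquad \limsup\nolimits_k\eta_k\le\min\set{1,\,2/L-c},\qquad 0<c<1/L,
\end{equation}
and the errors satisfy $\eta_k\norm{e^k}\le\bar\epsilon$ for a constant $\bar\epsilon$. The vectors $e^k$ are otherwise arbitrary; in~\citep{sra} they have the form $e(x^k)$.

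The theorem involves the size of the errors at a limit point. We call $\epsilon:\Xc\to[0,\infty)$ an \emph{error level} if
\begin{equation}
  \label{eq.level}
  \limsup\nolimits_j\,\eta_{k_j}\norm{e^{k_j}}\le\epsilon(x)\qquad\text{whenever a subsequence } x^{k_j}\to x.
\end{equation}
The constant $\bar\epsilon$ is an error level. So is every upper semicontinuous $\epsilon\ge0$ with $\eta_k\norm{e^k}\le\epsilon(x^k)$, and hence the upper semicontinuous envelope of any bounded function with this property. The link between $\epsilon$ at the iterates and $\epsilon$ at their limits is left implicit in~\citep{sra}. Section~\ref{sec.ex} shows that the theorem is false without such a link.

\subsection{Convergence analysis}
We need three textbook facts, whose proofs we include for completeness.

\begin{lemma}[Standard facts]
\label{lem.std}
The residual $\rho$ is continuous, and
\begin{align}
  \label{eq.lip}
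  f(u)&\le f(x)+\ip{\nabla f(x)}{u-x}+\tfrac L2\norm{u-x}^2 &&\text{for } x,u\in\Xc,\\
  \label{eq.prox}
  g(u)&\le g(v)-\tfrac1\eta\ip{w-u}{v-u} &&\text{for } u=\pp_\eta^g(w),\ v\in\dom g.
\end{align}
\end{lemma}
\begin{proof}
For~\eqref{eq.lip}, integrate $\ip{\nabla f(x+s(u-x))-\nabla f(x)}{u-x}\le Ls\norm{u-x}^2$ over $s\in[0,1]$. For~\eqref{eq.prox}, compare the minimizer $u$ with $u+s(v-u)$, use convexity of $g$, divide by $s$, and let $s\downarrow0$. Finally, if $u'=\pp_\eta^g(w')$, then adding two instances of~\eqref{eq.prox} gives $\norm{u-u'}^2\le\ip{w-w'}{u-u'}$. So $\pp_\eta^g$ is continuous, and therefore $\rho$ is too.
\end{proof}

The next lemma is the core of the proof. Each of the three upper bounds on the damping factor $\tau$ gives one inequality, and we add the three.

\begin{lemma}[Residual descent]
\label{lem.key}
Let $x\in\dom g$, $e\in\reals^n$, and $0<\tau\le\min\set{1,\,\eta,\,2/L-\eta}$. Then the point $u=\pp_\eta^g(x-\eta\nabla f(x)+\eta e)$ satisfies
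\begin{equation}
  \label{eq.key}
  \Phi(u)\ \le\ \Phi(x)-\tfrac\tau2\norm{\rho(x)}^2+\tfrac1{2\tau}\norm{\eta e}^2 .
\end{equation}
\end{lemma}
\begin{proof}
Write $r=\rho(x)$, and let $m$ be the midpoint of $y:=x+\eta e$ and the damped step $z:=x-\tau r$. The model $\ell(v):=f(x)+\ip{\nabla f(x)}{v-x}+g(v)$ is convex, and $\ell(x)=\Phi(x)$. In terms of $\ell$, inequality~\eqref{eq.prox} reads
\begin{equation}
  \label{eq.model}
  \ell(u)\le\ell(v)-\tfrac1\eta\ip{y-u}{v-u},\qquad v\in\dom g.
\end{equation}
The same inequality for the exact unit step ($\eta=1$, $e=0$), taken at $v=x$, says $\ell(x-r)\le\Phi(x)-\norm r^2$. Consequently,
\begin{alignat*}{2}
  \ell(z)&\le\Phi(x)-\tau\norm r^2 &\qquad&\text{since }\tau\le1,\\
  \ell(u)&\le\ell(z)+\tfrac1\tau\norm{m-z}^2-\tfrac1\eta\norm{m-u}^2 &&\text{since }\tau\le\eta,\\
  \Phi(u)&\le\ell(u)+\tfrac1\tau\norm{m-x}^2+\tfrac1\eta\norm{m-u}^2 &&\text{since }\tfrac L2\le\tfrac1{\tau+\eta}.
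\end{alignat*}
The first line is convexity of $\ell$. The second is~\eqref{eq.model} at $v=z$, because $\ip{y-u}{z-u}=\norm{m-u}^2-\norm{m-z}^2$. The third is~\eqref{eq.lip} followed by the Cauchy--Schwarz bound $\frac1{\tau+\eta}\norm{u-x}^2\le\frac1\tau\norm{m-x}^2+\frac1\eta\norm{m-u}^2$.

When we add the three lines, the terms $\norm{m-u}^2$ cancel. Since $m-z=\half(\eta e+\tau r)$ and $m-x=\half(\eta e-\tau r)$, the parallelogram law leaves
\begin{equation*}
  \Phi(u)\le\Phi(x)-\tau\norm r^2+\tfrac1{2\tau}\bigl(\norm{\eta e}^2+\tau^2\norm r^2\bigr),
\end{equation*}
which is~\eqref{eq.key}.
\end{proof}

Sra's theorem, with his constant $K$ equal to $1/c$, follows by taking limits.

\begin{theorem}[Convergence]
\label{thm.cvg}
Let $\set{x^k}$ be generated by~\eqref{eq.main} with stepsizes obeying~\eqref{eq.step}, and let $\epsilon$ be an error level. Then $\set{x^k}$ has a limit point $x^*$ such that
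\begin{equation}
  \label{eq.res}
  \norm{\rho(x^*)}\le\tfrac1c\,\epsilon(x^*).
\end{equation}
When the values $\Phi(x^k)$ converge, all limit points satisfy~\eqref{eq.res}.
\end{theorem}
\begin{proof}
For $k\ge1$ we have $x^k\in\dom g$. Put $\Delta_k:=\max\set{0,\,\Phi(x^k)-\Phi(x^{k+1})}$ and $\tau_k:=\min\set{1,\,\eta_k,\,2/L-\eta_k}$. By~\eqref{eq.step}, $\liminf_k\tau_k\ge c$. For all large $k$, Lemma~\ref{lem.key} therefore gives
\begin{equation*}
  \tau_k^2\norm{\rho(x^k)}^2\le\norm{\eta_ke^k}^2+2\Delta_k .
\end{equation*}
By~\eqref{eq.level} and continuity of $\rho$, the bound~\eqref{eq.res} holds whenever $x^k\to x^*$ and $\Delta_k\to0$ along a common subsequence.

The lsc function $\Phi$ is bounded below on the compact set $\Xc$, so $\liminf_k\Delta_k=0$, and compactness provides such a subsequence. If $\Phi(x^k)$ converges, then $\Delta_k\to0$, so every convergent subsequence qualifies.
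\end{proof}

The same proof works for a closed convex $\Xc$ if the iterates are bounded. It also gives a rate. Suppose that $x^0\in\dom g$ and $\tau_k\ge c$ for every $k$. Summing~\eqref{eq.key} with $\tau=c$ yields
\begin{equation*}
  \frac1N\sum_{k=0}^{N-1}\norm{\rho(x^k)}^2\le\frac{2\,(\Phi(x^0)-\min\Phi)}{cN}+\frac{\bar\epsilon^{\,2}}{c^2}.
\end{equation*}

\section{The incremental variant}
The main use of the theorem in~\citep{sra} is for sums $f=\sum_{t=1}^Tf_t$ with $f_t\in C^1_{L_t}(\Xc)$; we take $L=\sum_tL_t$. The incremental method analyzed there sets $x^{k,1}=x^k$ and computes
\begin{equation}
  \label{eq.incr}
  \begin{split}
  x^{k,t+1}&=\pp_{\eta_k}^g\bigl(x^{k,t}-\eta_k\nabla f_t(x^{k,t})\bigr),\qquad 1\le t<T,\\
  x^{k+1}&=\pp_{\eta_k}^g\Bigl(x^k-\eta_k\sum\nolimits_{t=1}^T\nabla f_t(x^{k,t})\Bigr).
  \end{split}
\end{equation}
This is~\eqref{eq.main} with $e^k=\sum_t\bigl(\nabla f_t(x^k)-\nabla f_t(x^{k,t})\bigr)$. All the points $x^{k,t}$ lie in $\Xc$, so $\norm{e^k}\le L\diam\Xc$ and Theorem~\ref{thm.cvg} applies. Bounding the inner increments, as in~\citep[Lem.~9]{sra}, makes the guarantee proportional to the stepsize.

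\begin{corr}[Incremental accuracy]
Suppose that $h$ is finite and $G$-Lipschitz on $\Xc$, and that $\norm{\nabla f_t}\le M$ on $\Xc$ for all $t$. Run~\eqref{eq.incr} with a constant stepsize $\eta\in(0,1]$, $\eta<1/L$. Then some limit point satisfies
\begin{equation*}
  \norm{\rho(x^*)}\le\eta L(T-1)(M+G),
\end{equation*}
and every limit point does so if $\Phi(x^k)$ converges.
\end{corr}
\begin{proof}
Let $d=x^{k,t}-x^{k,t+1}$. Inequality~\eqref{eq.prox} at $v=x^{k,t}$ gives
\begin{equation*}
  \tfrac1\eta\norm d^2\le g(x^{k,t})-g(x^{k,t+1})+\ip{\nabla f_t(x^{k,t})}{d}\le(M+G)\norm d .
\end{equation*}
Hence $\norm{x^{k,t}-x^k}\le\eta(T-1)(M+G)$ for every $t$, and so $\norm{e^k}\le\eta L(T-1)(M+G)$. Apply Theorem~\ref{thm.cvg} with $c=\eta$ and $\epsilon\equiv\eta^2L(T-1)(M+G)$.
\end{proof}

\section{Illustrative examples}
\label{sec.ex}
Three examples mark the limits of Theorem~\ref{thm.cvg}. In each of them $\Xc=[-1,1]$ and $h\equiv0$, so $\pp_\eta^g$ is the projection onto $\Xc$.

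\paragraph{The constant $1/c$ is optimal.}
Fix any $L$ and $c$ allowed by~\eqref{eq.step}. Take $f(x)=x$, $\eta_k=c$, $e^k=1$, and $x^0=0$. The iterates stay at $0$, the constant $\epsilon\equiv c$ is an error level, and $\rho(0)=1$. Thus~\eqref{eq.res} is an equality.

\paragraph{The distance to $2/L$ matters.}
Let $L\ge2$, $\eta_k=\eta\in(1/L,2/L)$, and $c=2/L-\eta$. Take $f(x)=\frac L2x^2$, $x^0=1/L$, and $\eta e^k=-cLx^k$. Then $x^{k+1}=-x^k$, the constant $\epsilon\equiv c$ is an error level, and $|\rho(\pm1/L)|=1$. Again~\eqref{eq.res} is an equality.

\paragraph{A pointwise error bound is not enough.}
Take $f(x)=x$, $L=1$, $\eta_k=c=\half$, and $x^0=1$. Let $e^k=e(x^k)$, where $e(x)=1-x$ for $x>0$ and $e(x)=0$ otherwise. Then $x^k=2^{-k}\to0$. The function $\epsilon(x)=\half|e(x)|$ bounds the scaled error at every point of $\Xc$, yet $\epsilon(0)=0$ and $\rho(0)=1$. No constant $K$ gives $|\rho(0)|\le K\epsilon(0)$, so a convention such as~\eqref{eq.level} is necessary.

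\section{Discussion}
Testing the inexact step against a damped exact step reduces the convergence theorem for NIPS to the single inequality~\eqref{eq.key}. The proof needs no monotonicity of the proximity operator in its stepsize, no bounds between step length and residual, and no external convergence theorem. It also accounts for the stepsize rule: the conditions $c\le1$, $c\le\eta$, and $c\le2/L-\eta$ are exactly what the three added inequalities require when $\tau=c$.

Convexity of $g$ enters through~\eqref{eq.prox} and through the damping. The argument therefore does not cover nonconvex regularizers, the extension proposed at the end of~\citep{sra}. For recent results in that setting with diminishing stepsizes, see~\citep{mordukhovich}.

\end{document}
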